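\documentclass[aps,reprint,pra,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,dsfont,braket}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathds{1}}
\newcommand{\dyad}[1]{|#1\rangle\!\langle #1|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\head}[1]{\vspace*{\baselineskip}\noindent\textit{#1}.}

\begin{document}

\title{Algebraic numbers and perfect recovery of quantum information after erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum information is spread over \(n\) carriers of finite but unrestricted dimension, and each set of carriers must return it perfectly with a prescribed, heralded probability. No-cloning confines these probabilities to the theta body of the disjointness graph. Which points of this body are reached by an actual code? We prove that every point with algebraic coordinates is, boundary points included. Hence the Lov\'asz-number bound of Alhejji \textit{et al.} is attained for every family of nonempty sets, and in particular some code attains \(\sqrt5\) for the pentagon. Algebraicity cannot be dropped: for \(n\geq5\) the boundary contains an explicit surface on which only the algebraic points are realizable, so the set of realizable probabilities is not closed. The same construction determines which bipartite unitaries have a perfect one-round non-local protocol with finite-dimensional resources. They are those whose entries can be made algebraic by local unitaries.
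\end{abstract}

\maketitle

\noindent\textit{Introduction}. An unknown quantum state cannot be present in two disjoint places~\cite{Wootters}. If the state is to be recovered with certainty, nothing else stands in the way. For any family of nonempty sets of parties, no two of them disjoint, there is a quantum secret sharing scheme with finite-dimensional shares in which each set of the family recovers the secret~\cite{Gottesman,Smith}. We ask how far this remains true when recovery is perfect but succeeds only with a prescribed probability.

The setting is that of Alhejji, Lordi, Baraskar, Shlosberg, and Knill~\cite{Alhejji}. A code of length \(n\) is a quantum channel from a \(K\)-dimensional system, \(K\geq2\), to \(n\) carriers of arbitrary finite dimensions. It realizes a tuple \(q=(q_S)_{S\subseteq[n]}\) if, for each \(S\), some quantum operation on the carriers in \(S\) turns the encoding of every state \(\rho\) into \(q_S\rho\). The realizable tuples form the set \(\cQ_n\). Reference~\cite{Alhejji} determines \(\cQ_n\) for \(n\leq4\) and derives from no-cloning that
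\begin{align}
\label{eq:lovasz}
\sum_{S\in\mathcal F}q_S\leq\vartheta(G_{\mathcal F}),
\end{align}
where \(\mathcal F\) is a family of sets, \(G_{\mathcal F}\) is the graph joining its disjoint members, and \(\vartheta\) is the Lov\'asz number~\cite{Lovasz}. This bound led to a proof of the erasure-simulation conjecture of Hastings~\cite{Hastings}, which Ahmed and Smith proved independently~\cite{Ahmed}. The optimal fidelity of zero-capacity erasure channels was then found in Ref.~\cite{Castro}.

For the five sets \(\{i,i+1\}\) with labels modulo \(5\), the right-hand side of Eq.~\eqref{eq:lovasz} is \(\sqrt5\). Reference~\cite{Alhejji} leaves open whether a code reaches this value. It also leaves open whether \(\cQ_n\) is closed, whether it depends on \(K\), and whether it obeys constraints other than no-cloning.

The no-cloning constraints are collected in the theta body \(\Theta_n\) of the disjointness graph~\cite{GLS,LS}, a convex set familiar from contextuality~\cite{CSW}. It consists of the tuples \(q\) for which some real symmetric matrix \(Y\) satisfies
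\begin{align}
\label{eq:theta}
\begin{pmatrix}1&q^{\mathsf T}\\ q&Y\end{pmatrix}\geq0,\quad Y_{SS}=q_S,
\end{align}
and \(Y_{ST}=0\) whenever \(S\cap T=\varnothing\). In particular \(q_\varnothing=0\). We call a tuple, vector, or matrix \emph{algebraic} if its entries are algebraic numbers.

\begin{theorem}
\label{thm:main}
Let \(n\geq1\) and \(K\geq2\). An algebraic tuple belongs to \(\cQ_n\) if and only if it belongs to \(\Theta_n\). For every family \(\mathcal F\) of nonempty sets, some code gives equality in Eq.~\eqref{eq:lovasz}.
\end{theorem}

For rational or algebraic probabilities, realizability is therefore a semidefinite feasibility problem whose answer does not involve \(K\). The substance of the theorem lies on the boundary of \(\Theta_n\). Ever larger codes might approach a boundary point that no code reaches, and for transcendental points this does happen.

\begin{theorem}
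\label{thm:open}
Let \(n\geq5\) and \(K\geq2\). Let \(a,b,c>0\) sum to \(1\) and put \(p_*:=(1/a+1/b+1/c)^{-1}\). For \(p\geq0\), consider the tuple with
\begin{gather*}
q_{\{1,2\}}=a,\qquad q_{\{2,3\}}=p,\qquad q_{\{3,4\}}=b,\\
q_{\{4,5\}}=1-a,\qquad q_{\{5,1\}}=1-b,
\end{gather*}
and all other coordinates zero. It belongs to \(\cQ_n\) if and only if either \(p<p_*\), or \(p=p_*\) and both \(a\) and \(b\) are algebraic. In particular, \(\cQ_n\) is not closed.
\end{theorem}

The tuples with \(p=p_*\) all lie in \(\Theta_n\). So there are constraints beyond those of the theta body, and they are arithmetic.

A parallel question arises in non-local quantum computation. Alice and Bob hold systems \(A\) and \(B\) and share an entangled state. They act locally, exchange one pair of simultaneous quantum messages, and act locally again. Any unitary \(U:AB\to A'B'\) can be approximated in this way~\cite{Buhrman,Beigi}. We call a protocol \emph{perfect} if it implements \(U\) without error and all its systems are finite-dimensional. Perfect protocols are known for special targets, such as Clifford\(+T\) circuits~\cite{Speelman} and, for measurements, certain pairs of qubit bases~\cite{Olivo}. Folkertsma, Grinko, Muuss, and Speelman showed that they do not exist for generic targets and obtained explicit counterexamples from transcendence~\cite{Folkertsma}. We show that transcendence is the only obstruction.

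\begin{theorem}
\label{thm:nlqc}
A unitary \(U:AB\to A'B'\) between finite-dimensional systems has a perfect protocol if and only if there are local unitaries such that \((W_{A'}\otimes W_{B'})U(W_A\otimes W_B)\) is algebraic.
\end{theorem}

The impossibility statements in Theorems~\ref{thm:open} and~\ref{thm:nlqc} use the idea of Ref.~\cite{Folkertsma}, which is to differentiate an exact protocol. The ``only if'' part of Theorem~\ref{thm:nlqc} is in essence the obstruction found there. We phrase the argument with field derivations, as Ref.~\cite{Lu} does for logical gates. Our main contribution is the construction behind the existence statements.

\head{Basic facts} A nonempty subset of \(\R^k\) defined by a first-order formula in polynomial equations and inequalities with algebraic coefficients contains an algebraic point. This is a case of the Tarski--Seidenberg principle~\cite{BCR}.

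From Ref.~\cite{Alhejji} we use that \(\cQ_n\) is convex and downward closed among nonnegative tuples, and the following form of no-cloning. For \(q\in\cQ_n\) there are a state \(\psi\) of \(n\) finite-dimensional carriers and operators \(0\leq R_S\leq\one\) on the sets \(S\) such that \(\|R_S\psi\|^2=q_S\), and \(R_SR_T\psi=0\) for disjoint \(S,T\). Passing from \(R_S\) to its support projector keeps the second property and can only raise \(\|R_S\psi\|\). We lower this norm again by tensoring with a projector on a suitably prepared extra qubit in \(S\). This gives projectors \(\Pi_S\) on the sets \(S\), with \(\Pi_\varnothing=0\), such that
\begin{align}
\label{eq:proj}
\|\Pi_S\psi\|^2=q_S,\quad \Pi_S\Pi_T\psi=0\ \text{ if }S\cap T=\varnothing.
\end{align}
The real part of the Gram matrix of \(\psi\) and the vectors \(\Pi_S\psi\) satisfies Eq.~\eqref{eq:theta}. Thus \(\cQ_n\subseteq\Theta_n\).

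\head{Random isometries} All our constructions rest on one lemma, which is proved in the Appendix. Given a unit vector \(u\), we say that two isometries are in the same \emph{\(u\)-class} if they agree on the orthogonal complement of \(u\).

\begin{lemma}
\label{lem:iso}
Let \(u_1,\ldots,u_m\in\C^d\) be algebraic unit vectors. There are an integer \(N\), a finite set \(\Omega\) of algebraic isometries \(M:\C^d\to\C^N\), and a positive probability distribution \(w\) on \(\Omega\) such that
\begin{align}
\label{eq:mean}
\sum_{M\in\phi}w(M)\,Mu_j=0
\end{align}
for every \(j\) and every \(u_j\)-class \(\phi\) of \(\Omega\).
\end{lemma}

To see its use, consider the isometry
\begin{align}
V_0:=\sum_{M\in\Omega}\sqrt{w(M)}\ket{M}\otimes M,
\end{align}
whose first output we call the key. For a class \(\phi\), let \(\ket{\phi}\) be the normalization of \(\sum_{M\in\phi}\sqrt{w(M)}\ket M\). Let \(\Lambda_j\) be the sum of \(\dyad\phi\) over the \(u_j\)-classes. Applying \(\Lambda_j\) to the key replaces each \(M\) in the second factor by its class average, which is \(M(\one-\dyad{u_j})\). Therefore
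\begin{align}
\label{eq:key}
(\one-\Lambda_j)V_0=V_0\dyad{u_j}.
\end{align}
So the holder of the key can test for \(u_j\) without changing the restriction of \(M\) to \(u_j^\perp\). That restriction can be disclosed to someone else.

\head{Local implementation of algebraic projectors} Let \(V\) be an isometry into a tensor product of finitely many finite-dimensional registers. A set of registers \emph{implements} an operator \(X\) if some operator \(\tilde X\) on these registers satisfies \(\tilde XV=VX\) and \(\tilde X^\dagger V=VX^\dagger\). The operators implemented by a given set form a \(*\)-algebra.

\begin{proposition}
\label{prop:local}
Assign algebraic unit vectors \(u_a\in\C^d\) to the vertices of a finite graph so that adjacent vertices receive orthogonal vectors. Then there is an isometry \(V\) on \(\C^d\), and each vertex can be given a set of its registers to hold, such that adjacent vertices hold no common register and the registers held by \(a\) implement \(\dyad{u_a}\).
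\end{proposition}

\begin{proof}
We use induction on the chromatic number. If there are no edges, every vertex holds \(\C^d\). Otherwise, let \(I\) be a color class of an optimal coloring and let \(J\) be the set of remaining vertices. Apply Lemma~\ref{lem:iso} to the vectors \(u_a\) with \(a\in I\).

Form a new graph on the pairs \((b,Mu_b)\) with \(b\in J\) and \(M\in\Omega\). For each \(M\) and adjacent \(b,b'\), join \((b,Mu_b)\) to \((b',Mu_{b'})\). Assign the vector \(v\) to the vertex \((b,v)\). The hypotheses hold again and the chromatic number is smaller. We obtain an isometry \(V'\) on \(\C^N\) and operators \(O_{b,v}\), on the registers held by \((b,v)\), that implement \(\dyad v\).

For the isometry \((\one\otimes V')V_0\), the operator \(\one-\Lambda_a\) implements \(\dyad{u_a}\) by Eq.~\eqref{eq:key}. Since \(\dyad{Mu_b}M=M\dyad{u_b}\), the operator
\begin{align}
\label{eq:controlled}
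\sum_M\dyad M\otimes O_{b,Mu_b}
\end{align}
implements \(\dyad{u_b}\). These operators do not yet have the required supports, so we encode once more.

Label the basis states of the \(i\)th register of \(V'\) by elements \(z^i\) of a cyclic group. Given \(M\), call \(b\in J\) \emph{active} for \(i\) if \((b,Mu_b)\) holds register \(i\). Adjacent vertices are never both active. Split \(z^i=\sum_{b\in J}s_b^i\) and define
\begin{align}
(f_b^i,r_b^i):=\begin{cases}\bigl(0,\ \sum_{b'\sim b}s^i_{b'}\bigr)&\text{if \(b\) is active for \(i\)},\\ \bigl(s_b^i,\ 0\bigr)&\text{otherwise},\end{cases}
\end{align}
where \(b'\) runs over the neighbors of \(b\) in \(J\). If \(b\) is active, then \(r_b^i=\sum_{b'\sim b}f_{b'}^i\). Hence the message \(m_b:=(Mu_b,(r_b^i)_i)\) is a function of \(M\) and the numbers \(f\). We regard \(m_b\) as an element of a sufficiently large cyclic group. The new registers are the following.
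\begin{enumerate}
\item One register stores \(M\) and all \(f_b^i\). Every vertex of \(I\) holds it.
\item For each \(b\in J\) and each vertex \(c\) not adjacent to \(b\), including \(c=b\), one register stores a copy of \((s_b^i)_i\). It is held by \(b\) and \(c\).
\item Each \(m_b\) is stored as a sum of shares. One share is held by \(b\) alone. For each \(a\in I\) not adjacent to \(b\), one share is held by \(a\) and \(b\).
\end{enumerate}
No register is held by two adjacent vertices. We map \(\ket M\ket z\) to the uniform superposition over all splittings of \(z\) and all sharings of the resulting messages. This map is an isometry.

Let \(a\in I\) and let \(M,M'\) be in the same \(u_a\)-class. If \(b\) is adjacent to \(a\), then \(Mu_b=M'u_b\), so replacing \(M\) by \(M'\) changes neither \(f_b^i\) nor \(m_b\). If \(b\) is not adjacent to \(a\), then \(a\) can read \(s_b^i\) and update \(f_b^i\). It can then compute the change in \(m_b\) and add it to its share. These updates permute the basis states of the registers held by \(a\), and they implement \(\ket{M'}\!\bra M\otimes\one\). Thus \(a\) implements \(\Lambda_a\).

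A vertex \(b\in J\) holds all shares of \(m_b\), so it can read \(Mu_b\). If it is active for \(i\), it can read \(z^i\) by adding to \(r_b^i\) the copies of \(s^i_{b'}\) for \(b'\) not adjacent to \(b\). It can also shift \(z^i\) by shifting every copy of \(s_b^i\). This changes no \(f\) and no message, because \(b\) is active and its neighbors are not. Diagonal operators and shifts generate all operators on register \(i\). Thus \(b\) implements the operator in Eq.~\eqref{eq:controlled}.
\end{proof}

\head{Algebraic points of \(\Theta_n\) are realizable} We prove Theorem~\ref{thm:main}. Let \(q\in\Theta_n\) be algebraic. By Tarski--Seidenberg, \(Y\) in Eq.~\eqref{eq:theta} can be taken algebraic. A Cholesky factorization then gives algebraic vectors \(\psi\) and \(y_S\) with that Gram matrix. For \(q_S>0\), put \(v_S:=y_S/\sqrt{q_S}\). These algebraic unit vectors are orthogonal for disjoint sets, and \(|\langle v_S|\psi\rangle|^2=q_S\).

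Choose algebraic unit vectors \(g_k\in\C^K\) whose projectors span the \(K\times K\) matrices. Apply Proposition~\ref{prop:local} to the vectors \(v_S\otimes g_k\), with \((S,k)\) adjacent to \((T,l)\) when \(S\cap T=\varnothing\). We encode \(\rho\) as \(V(\dyad\psi\otimes\rho)V^\dagger\). Say that \(S\) holds a register if some \((S,k)\) does. The sets holding a given register pairwise intersect. We can therefore distribute that register among the \(n\) carriers by a secret sharing scheme from which each of these sets recovers it~\cite{Gottesman,Smith}. Registers held by no set are discarded.

The registers held by \(S\) implement \(\dyad{v_S}\otimes X\) for every matrix \(X\). The operators on these registers that commute with \(VV^\dagger\) form a finite-dimensional \(*\)-algebra. On it, \(\tilde X\mapsto V^\dagger\tilde XV\) is a \(*\)-homomorphism, which maps some direct summand isomorphically onto the image. Hence there is a \(*\)-homomorphism \(\theta_S\) from the \(K\times K\) matrices to the operators on these registers with
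\begin{align}
V^\dagger\theta_S(X)V=\dyad{v_S}\otimes X.
\end{align}
It is completely positive and \(\theta_S(\one)\leq\one\), so its adjoint is a quantum operation. This operation maps the encoding of \(\rho\) to \(q_S\rho\). Thus \(q\in\cQ_n\).

For a family of nonempty sets, the maximum of \(\sum_{S\in\mathcal F}q_S\) on \(\Theta_n\) is \(\vartheta(G_{\mathcal F})\)~\cite{GLS,LS}. By Tarski--Seidenberg, some maximizer is algebraic. This proves the theorem. The last step applies equally to sums with algebraic weights.

\head{For \(n\geq5\), \(\cQ_n\) is not closed} We prove Theorem~\ref{thm:open}. The configuration is that of the Hardy-type test of contextuality in Ref.~\cite{Cabello}. We abbreviate \(\{i,j\}\) as \(ij\).

Suppose that the tuple is realizable, and put \(y_S:=\Pi_S\psi\) with the notation of Eq.~\eqref{eq:proj}. Since \(q_{12}+q_{45}=q_{34}+q_{51}=1\), we have \(y_{12}+y_{45}=y_{34}+y_{51}=\psi\). The vectors \(y_{12}\), \(y_{34}\), and \(r:=\psi-y_{12}-y_{34}\) are orthogonal with squared norms \(a,b,c\), and
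\begin{align}
\label{eq:hardy1}
y_{45}=y_{34}+r,\qquad y_{51}=y_{12}+r.
\end{align}
The component of \(\psi\) orthogonal to these two vectors is
\begin{align}
\label{eq:hardy2}
y_*:=p_*\left(y_{12}/a+y_{34}/b-r/c\right),
\end{align}
with \(\|y_*\|^2=p_*\). As \(y_{23}\) is also orthogonal to them, \(p=\langle y_*|y_{23}\rangle\leq\sqrt{p_*p}\). So \(p\leq p_*\), and \(p=p_*\) forces \(y_{23}=y_*\).

Conversely, Eqs.~\eqref{eq:hardy1} and~\eqref{eq:hardy2} provide vectors that place the tuple with \(p=p_*\) in \(\Theta_n\). For algebraic \(a,b\), Theorem~\ref{thm:main} and downward closure then realize every \(p\leq p_*\). For arbitrary \(a,b\) and \(p<p_*\), write \((a,b)\) as a convex combination of nearby rational pairs at which \(p_*>p\), and use convexity.

It remains to show that realizability with \(p=p_*\) forces \(a,b\) to be algebraic. A derivation of \(\R\) is an additive map \(\partial:\R\to\R\) that obeys the product rule. A real number is algebraic exactly when every derivation annihilates it. Fix a derivation, extend it to \(\C\) by \(\partial i=0\), and apply it entrywise in a product basis of the carriers. Then \(\partial\Pi_S\) acts on \(S\), and \(\partial\Pi_S=\Pi_S\,\partial\Pi_S+(\partial\Pi_S)\Pi_S\). For disjoint \(S,T\), Eq.~\eqref{eq:proj} gives
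\begin{align}
\label{eq:horizontal}
\langle y_T|\partial y_S\rangle=\bra\psi\Pi_T\,\partial\Pi_S\ket\psi+\bra\psi\Pi_T\Pi_S\ket{\partial\psi}=0.
\end{align}
The five vectors \(y_S\) span a three-dimensional space. Each set is disjoint from two others, whose vectors are linearly independent by Eqs.~\eqref{eq:hardy1} and~\eqref{eq:hardy2}. The projection of \(\partial y_S\) onto this space is therefore \(\lambda_Sy_S\) for some number \(\lambda_S\). It follows that \(\partial\langle y_S|y_T\rangle=(\bar\lambda_S+\lambda_T)\langle y_S|y_T\rangle\) for all \(S,T\) among the five sets. Hence \(\partial\) annihilates the ratios
\begin{align}
\frac{|\langle y_{12}|y_{51}\rangle|^2}{q_{12}\,q_{51}}=\frac a{a+c},\quad
\frac{|\langle y_{34}|y_{45}\rangle|^2}{q_{34}\,q_{45}}=\frac b{b+c}.
\end{align}
Both are therefore algebraic, and so are \(a\), \(b\), and \(c\).

\head{Perfect non-local computation} We prove Theorem~\ref{thm:nlqc}, starting with a measurement task. Fix finitely many algebraic orthonormal bases \((u_{j,c})_{c=1}^d\) of \(\C^d\). Alice receives a state and Bob receives \(j\). We give a perfect protocol in which both learn the outcome of measuring the state in basis \(j\).

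Define independent random isometries \(M_1,\ldots,M_d\) in turn. The distribution \(w_c\) of \(M_c\) comes from Lemma~\ref{lem:iso}, applied to the finitely many vectors \(M_{c-1}\cdots M_1u_{j,c}\) that arise as \(j\) and the earlier isometries vary. Write \(\omega=(M_1,\ldots,M_d)\), let \(w(\omega)\) be its probability, and put \(M_\omega:=M_d\cdots M_1\). The label \(\ell_j(\omega)\) lists, for each \(c\), the vector \(v_c:=M_{c-1}\cdots M_1u_{j,c}\) and the \(v_c\)-class \(\phi_c\) of \(M_c\).

Fix \(j\) and \(\omega\), and let \(\omega'\in\phi_1\times\cdots\times\phi_d\). Since \(M_k'\) agrees with \(M_k\) on \(v_k^\perp\), induction on \(k\) gives \(M'_k\cdots M'_1u_{j,c}=M_k\cdots M_1u_{j,c}\) for \(c>k\). So \(\omega'\) has the same vectors \(v_c\), and the level set of \(\ell_j\) through \(\omega\) is exactly this product of classes. For \(c<k\), the vector \(M'_{k-1}\cdots M'_1u_{j,c}\) is orthogonal to \(v_k\). Consequently
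\begin{align}
M_{\omega'}u_{j,c}=M_d\cdots M_{c+1}M'_cv_c=:t_c(M_c').
\end{align}
By Eq.~\eqref{eq:mean}, \(t_c\) has mean zero on \(\phi_c\). For \(c\neq k\), every value of \(t_c\) is orthogonal to every value of \(t_k\), because a single isometry \(M_{\omega'}\) produces both.

Alice applies the isometry
\begin{align}
\sum_\omega\sqrt{w(\omega)}\ket\omega\otimes\bigotimes_{j'}\ket{\ell_{j'}(\omega)}\otimes M_\omega
\end{align}
and teleports the label registers to Bob. Her message consists of the teleportation outcomes and the last register. Bob keeps label \(j\). His message consists of \(j\) and the other labels. Both then apply the teleportation corrections, and Alice uncomputes the returned labels. Each can now read \(\ell_j\). Given its value, the input \(u_{j,c}\) has become a multiple of
\begin{align}
\bigotimes_{k\neq c}\ket{\phi_k}\otimes\sum_{M\in\phi_c}\sqrt{w_c(M)}\ket M\ket{t_c(M)}.
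\end{align}
Bob finds \(c\) from the last register. Alice finds it as the only \(k\) for which the \(k\)th key fails the test \(\dyad{\phi_k}\). Both output \(c\) with certainty on each input \(u_{j,c}\), so the protocol performs the required measurement.

Now let \(U\) be algebraic. Bob teleports \(B\) to Alice and calls his outcome \(j\). Alice also holds halves of maximally entangled states with her output \(A'\) and with Bob's output \(B'\). Consider undoing the teleportation error \(j\), applying \(U\), and making the Bell measurements that teleport the result into \(A'B'\). This is a measurement of Alice's systems in an algebraic basis indexed by \(j\). The parties perform it by the protocol above and correct their outputs. Local unitaries are free, so the ``if'' part follows.

For the converse, take a perfect protocol. By enlarging the shared state \(\chi\) and postponing all discarding, we may assume that \(\chi\) is pure and that the local operations are unitary. Uniqueness of dilations gives a unit vector \(\gamma\) with
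\begin{align}
\Sigma W_1(\one\otimes\ket\chi)=W_2^\dagger(U\otimes\ket\gamma).
\end{align}
Here \(W_1,W_2\) are products of a unitary of Alice and one of Bob, and \(\Sigma\) permutes tensor factors. Call this isometry \(V\) and compute \(V^\dagger\partial V\) from both sides, for any derivation \(\partial\). The result is
\begin{align}
H_1=U^\dagger\partial U+U^\dagger H_2U,
\end{align}
where \(H_1\) is a sum of anti-Hermitian operators on \(A\) and on \(B\), and \(H_2\) is such a sum for \(A'\) and \(B'\). So \(\partial U\) is tangent to the orbit of \(U\) under local unitaries.

Let \(f\) be a polynomial with rational coefficients in the real and imaginary parts of the entries, invariant under local unitaries. The chain rule gives \(\partial f(U)=0\), so \(f(U)\) is algebraic. Such \(f\) span all invariant polynomials, because the group is connected and its Lie algebra action is defined over \(\Q\). Invariant polynomials separate the orbits of a compact group. The orbit of \(U\) is thus cut out by the equations \(f=f(U)\), of which finitely many suffice. By Tarski--Seidenberg it contains an algebraic point. This proves Theorem~\ref{thm:nlqc}.

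\head{Concluding remarks} Our proofs give no useful bound on the carrier dimensions or on the entanglement. How small can a code attaining \(\sqrt5\) be? By Theorem~\ref{thm:main} and convexity, \(\cQ_n\) can differ from \(\Theta_n\) only at boundary points with a transcendental coordinate. We have classified such points only in the family of Theorem~\ref{thm:open}. A general criterion for them is open, as is the question of whether their realizability can depend on \(K\).

\appendix

\section{Random isometry lemma}

A Haar-random isometry satisfies the analogue of Eq.~\eqref{eq:mean} for every \(u\). The difficulty is to make do with finitely many isometries. We take the rows from a lattice and apply the next lemma twice, once to choose the rows and once to choose their multiplicities. Related ideas are the passage from a number field to a rational vector space in catalytic circuit embeddings~\cite{Amy}, and the tracking of second moments over \(\Q\) in Euclidean Ramsey theory~\cite{Ramsey}.

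Let \(L\) be a full-rank lattice in a Euclidean space \(E\). Fix finitely many pairs of subspaces \(Z_j\subseteq D_j\subseteq E\), where each \(D_j\) is spanned by lattice vectors. Let \(\sigma_j\) act as \(-1\) on \(Z_j\) and as \(+1\) on \(Z_j^\perp\). It maps each coset of \(D_j\) to itself. A measure is \emph{balanced} if, for each \(j\) and on each coset of \(D_j\), it integrates to zero every polynomial of degree at most \(3\) on that coset that is odd under \(\sigma_j\).

\begin{lemma}
\label{lem:lattice}
There is a constant \(C_0\) such that every \(x\in E\) is an atom of a balanced probability measure on \(x+L\) that is supported within distance \(C_0(1+|x|)\) of the origin.
\end{lemma}

The proof is in the Supplemental Material.

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let \(F\subset\R\) be a number field containing the real and imaginary parts of the entries of the \(u_j\). Identify the row vectors in \(F(i)^d\) with \(F^{2d}\). Put \(E:=(F\otimes_\Q\R)^{2d}\) and let \(L\) be the integer span of a \(\Q\)-basis of \(F^{2d}\). The algebra \(F\otimes_\Q\R\) is a product of copies of \(\R\) and \(\C\), the first of which comes from the inclusion \(F\subset\R\). Algebraicity enters through this splitting. Write \(E=E_0\oplus E_1\), where \(E_0\cong\C^d\) belongs to the first factor and \(E_1\) to the others.

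We fix orthonormal coordinates on \(E\) as follows. In a real factor we use the usual coordinate. In a complex factor we use the pair \((\xi,\xi')\) for the number \(\sqrt2\,\xi+i\xi'\). A standard Gaussian vector \(x\in E\) then satisfies \(\mathbb E[x_kx_l]=\delta_{kl}\) in \(F\otimes_\Q\R\).

Let \(D_j\) be the real span in \(E\) of \(F(i)u_j^\dagger\). It is a module over \(F\otimes_\Q\R\), so it is the sum of \(D_j\cap E_1\) and \(Z_j:=D_j\cap E_0=\C u_j^\dagger\). Add further pairs with \(D=E\), in which \(Z\) is spanned by a coordinate vector or by the difference of two. These force the second-moment matrix of a balanced measure to be scalar. Apply Lemma~\ref{lem:lattice} to a nonzero point of \(L\) and rescale the weights. We get a finite set \(X\subset L\) and a balanced positive measure \(\nu_*\) on \(X\) with the second moments of the Gaussian. That is, \(G(\nu_*)=\one\), where
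\begin{align}
G(\nu):=\sum_{x\in X}\nu(x)\,(x_kx_l)_{k,l=1}^{2d}
\end{align}
has entries in \(F\otimes_\Q\R\). The linear map \(G\) is defined over \(\Q\), so \(G(\nu_0)=\one\) for some \(\nu_0\in\Q^X\) as well.

Call the intersections of \(X\) with cosets of \(D_j\) the \(j\)-fibers. Give \(E':=\ker G\subseteq\R^X\) the inner product \(\sum_x\delta(x)\delta'(x)/\nu_*(x)\) and the full-rank lattice \(L':=E'\cap\Z^X\). Let \(Z_j'=D_j'\) be the rational subspace of those \(\delta\in E'\) that sum to zero on each \(j\)-fiber. Let \(t\) be a positive integer with \(t\nu_0\) integral. By Lemma~\ref{lem:lattice}, there is a random \(\delta\in t(\nu_0-\nu_*)+L'\) whose law is balanced and whose norm is bounded independently of \(t\). For large \(t\),
\begin{align}
\nu:=t\nu_*+\delta
\end{align}
has positive integer entries, and \(G(\nu)=t\one\). The total \(N:=\sum_x\nu(x)\) is constant on the cosets of each \(D_j'\). We may therefore condition on its value and keep the law balanced.

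List each \(x\in X\) exactly \(\nu(x)\) times, in uniformly random order, as the rows of a complex \(N\times d\) matrix. Divide by \(\sqrt{2t}\) and call the result \(M\). It takes finitely many values, all algebraic, and \(G(\nu)=t\one\) gives \(M^\dagger M=\one\).

Fix \(j\). The \(u_j\)-class of \(M\) records the \(j\)-fiber of each row. Given the fiber totals \(\nu(\phi)\), this record is independent of \(\nu\). Given \(\nu\) and the record, a row in the fiber \(\phi\) equals \(x\) with probability \(\nu(x)/\nu(\phi)\). The fiber totals determine \(\delta+D_j'\) and conversely. So Eq.~\eqref{eq:mean} will follow from
\begin{align}
\label{eq:goal}
\sum_{x\in\phi}\nu_*(x)\,\bigl(t+h(x)\bigr)\,xu_j=0
\end{align}
for all \(j\)-fibers \(\phi\), where \(h\) is defined by \(\nu_*h:=\mathbb E[\delta\mid\delta+D_j']\).

Since the law of \(\delta\) is balanced, \(\nu_*h\) is orthogonal to \(D_j'\). Hence \(h\) is a linear combination of the functions on \(X\) whose sums define \(D_j'\). We can thus write
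\begin{align}
h=g+P_1+P_++P_-,
\end{align}
where \(g\) is constant on \(j\)-fibers, \(P_1\) is a quadratic form on \(E_1\), and \(P_\pm\) are quadratic forms on \(E_0\) that are even and odd under \(\sigma_j\). The form \(P_-\) is bilinear in the \(Z_j\)-component and the component in \(E_0\cap Z_j^\perp\). The latter is constant on each fiber, so \(P_-\) is linear there. Thus \((g+P_1+P_+)P_-\) is odd and of degree at most \(3\) on each fiber, and it sums to zero against \(\nu_*\).

Every quadratic form on \(E_0\) sums to zero against \(\nu_*h\), because \(G(\nu_*h)=0\). Therefore
\begin{align}
0=\sum_x\nu_*hP_-=\sum_x\nu_*P_-^2,
\end{align}
and \(P_-\) vanishes on \(X\). So on each fiber, \(t+h\) agrees with an even polynomial of degree at most \(2\). The real and imaginary parts of \(xu_j\) are linear and odd. Equation~\eqref{eq:goal} now holds because \(\nu_*\) is balanced.
\end{proof}

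\clearpage
\onecolumngrid
\stepcounter{section}
\setcounter{equation}{0}
\section*{Supplemental Material: Balanced measures on lattices}

We prove Lemma~\ref{lem:lattice}. Indices with \(D_j=0\) impose no condition and are dropped. A measure here is a real function on a coset \(X\) of \(L\), finitely supported unless we say otherwise. Its \(\ell^1\) norm is \(\|\mu\|\), and \(B(r)\) is the ball of radius \(r\) about the origin. Constants do not depend on \(X\) unless stated.

A \(j\)-fiber \(\phi\) is a nonempty intersection of \(X\) with a coset of \(D_j\), and \(|\phi|\) is the distance from the origin to that coset. Fibers with different \(j\) count as different. Because \(D_j\) is spanned by lattice vectors, only finitely many fibers have \(|\phi|\leq r\). Choose a basis of the polynomials on \(D_j\) that have degree at most \(3\) and are odd under \(\sigma_j\). Let \(p_j(x)\) be the vector of their values at the orthogonal projection of \(x\) onto \(D_j\). For a \(j\)-fiber \(\phi\), put
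\begin{align}
(\Delta\mu)_\phi:=\sum_{x\in\phi}\mu(x)\,p_j(x).
\end{align}
A measure is balanced exactly when \(\Delta\mu=0\). A \emph{defect} is a family \(e=\Delta\eta\) for a finitely supported \(\eta\) of either sign. We write \(\|e\|:=\sum_\phi|e_\phi|\), and we say that \(e\) has radius \(r\) if \(e_\phi=0\) whenever \(|\phi|>r\). An increasing function \(\Gamma\geq1\) is \emph{moderate} if \(\log\Gamma(r)\) is bounded by a polynomial in \(\log(2+r)\).

\begin{proposition}
\label{prop:defect}
There are a constant \(\alpha\) and a moderate function \(\Gamma\) such that, on every coset \(X\), each defect \(e\) of radius \(r\geq1\) equals \(\Delta\mu\) for some \(\mu\geq0\) supported in \(B(\alpha r)\) with \(\|\mu\|\leq\Gamma(r)\|e\|\).
\end{proposition}

Lemma~\ref{lem:lattice} follows by taking \(e=-\Delta\delta_x\), where \(\delta_x\) is the unit mass at \(x\), and normalizing \(\mu+\delta_x\). Before proving the proposition we construct balanced measures of infinite support.

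\begin{lemma}
\label{lem:smooth}
For every \(r\) there are smooth real functions \(f,g\) on \(E\) whose restrictions to every coset of \(L\) are balanced and which have the following properties. The functions \(f\), \(g\), and \(\nabla g\) are \(O(e^{-|x|^{1/3}})\). We have \(f\geq0\) everywhere and \(f\geq1\) on \(B(r)\). Finally, \(g(0)=1\) and \(g=0\) on \(L\setminus\{0\}\).
\end{lemma}

\begin{proof}
Let \(L^*:=\{k:k\cdot L\subseteq2\pi\Z\}\). Call a smooth function \(\chi\) on \(E\) locally even if, for all \(j\) and all \(k\in L^*\), the translate \(\chi(\cdot+k)\) is \(\sigma_j\)-invariant near each point of \(D_j^\perp\). Suppose that \(\chi\) is locally even and compactly supported, with inverse Fourier transform \(\check\chi\). By Poisson summation,
\[
\sum_{x\in X}\check\chi(x)e^{i\xi\cdot x}
\]
is a locally finite linear combination of the translates \(\chi(\xi+k)\). Its \(\sigma_j\)-odd derivatives therefore vanish on \(D_j^\perp\), which \(\sigma_j\) fixes pointwise. So \(\sum_{x\in X}\check\chi(x)p_j(x)e^{i\xi\cdot x}=0\) for all \(\xi\in D_j^\perp\). The coefficients of this series in \(\xi\) are the sums over the \(j\)-fibers. Hence \(\check\chi\) is balanced on \(X\).

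The set \(D_j^\perp+L^*\) is a locally finite union of parallel affine subspaces. A function that is radial about a point, and is supported close enough to that point, meets only those of these subspaces that pass through the point. It is then locally even. We use the radial bumps equal to \(\exp(-1/(\epsilon^2-|\xi-\xi_0|^2))\) on \(|\xi-\xi_0|<\epsilon\). They lie in the Gevrey class of order \(2\). This class is closed under sums, products, and division by a nonvanishing member, and its compactly supported members have Fourier transforms that are \(O(e^{-a|x|^{1/2}})\) for some \(a>0\)~\cite{Rodino}.

For \(f\), take a multiple of \(\check b^2\), where \(b\) is a sufficiently narrow bump at the origin. Its Fourier transform is a multiple of the radial function \(b*b\). For \(g\), let \(b\) be a finite sum of locally even bumps such that \(\sum_kb(\cdot+k)>0\) everywhere. It exists because \(E/L^*\) is compact. Then \(\chi:=b/\sum_kb(\cdot+k)\) is locally even and its \(L^*\)-translates sum to \(1\). So \(\check\chi\) vanishes on \(L\setminus\{0\}\), and we take \(g:=\operatorname{Re}\check\chi/\check\chi(0)\).
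\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
We use induction on \(D:=\dim E\). The first step moves a defect close to the origin by adding nonnegative mass. The second cancels what remains by a signed measure, and the third restores positivity.

\medskip
\noindent\textit{Step 1.} We claim that there are constants \(r_0\geq1\) and \(\alpha_0\) and a moderate \(\Gamma_0\) with the following property. For every \(\rho\geq r_0\) and every defect \(e\) of radius \(r\), there is \(\mu\geq0\), supported in \(B(\alpha_0r)\), such that \(e-\Delta\mu\) has radius \(2\rho\) and
\begin{align}
\label{eq:cascade}
\|\mu\|+\|\Delta\mu\|\leq\sum_{|\phi|>\rho}\Gamma_0(|\phi|)\,|e_\phi|.
\end{align}

Let \(\mathcal W\) be the set of proper subspaces of \(E\) that are sums of one or more of the \(D_j\). If \(\mathcal W\) is empty, as it is for \(D\leq1\), every fiber has \(|\phi|=0\) and we take \(\mu=0\). Otherwise, the induction hypothesis applies to each \(W\in\mathcal W\), with the lattice \(L\cap W\) and the indices for which \(D_j\subseteq W\). Let \(\alpha'\) and \(\Gamma'\) serve for all these \(W\). For a small \(\gamma\in(0,1)\) to be chosen, put \(\epsilon_k:=\gamma^{D-k}\) and
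\begin{align}
h_W(x):=(1+\epsilon_{\dim W})\dist(x,W)^2.
\end{align}
The \emph{height} of a \(j\)-fiber \(\phi\) is the maximum of \(h_W(\phi)\) over \(W\in\mathcal W\) with \(W\supseteq D_j\). It is zero if \(D_j=E\). It always lies between \(|\phi|^2\) and \(2|\phi|^2\).

We build \(\mu\) gradually and call \(e-\Delta\mu\) the current defect. Suppose that it is carried by fibers of height at most \(t\), where \(t\geq1/\epsilon_0\). We describe a round that lowers this bound to \(t':=t/(1+\epsilon_0)\).

Treat the subspaces \(W\in\mathcal W\) one at a time, in order of increasing dimension \(k\). Write \(P_W\) for the orthogonal projection onto \(W\). Consider each coset \(\Phi=y+W\), with \(y\perp W\) and \(h_W(\Phi)>t'\), that contains a \(j\)-fiber with \(D_j\subseteq W\) and nonzero current defect. Then \((1-2\epsilon_k)t\leq|y|^2\leq t\). Every such fiber has \(|\phi|^2\leq t\), so its coset of \(D_j\) passes within distance \(\sqrt{2\epsilon_kt}\) of \(y\). On the fibers in \(\Phi\) with \(D_j\subseteq W\), the current defect is a defect for the problem in \(W\), as one sees by restricting to \(\Phi\) a measure that produces it. By the induction hypothesis, we can remove it by adding to \(\mu\) a nonnegative measure on points \(x\in\Phi\) with
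\begin{align}
\label{eq:near}
|P_Wx|^2\leq2\alpha'^2\epsilon_kt.
\end{align}

This may create defects on \(j\)-fibers through \(x\) with \(D_j\not\subseteq W\). To bound their heights, let \(W'\in\mathcal W\) contain such a \(D_j\), so that \(W'\not\subseteq W\). If \(W'\supset W\), then \(h_{W'}\) is constant on \(\Phi\). It is at most \(t\), because \(\Phi\) carried a nonzero defect, and \(W'\) has yet to be treated.

If \(W'\) does not contain \(W\), we show that \(h_{W'}(x)\leq t'\). Suppose not, and put \(l:=\max(k,\dim W')\). Then \(\dist(x,W')^2\geq(1-2\epsilon_l)t\). Equation~\eqref{eq:near} gives \(|x|^2\leq(1+2\alpha'^2\epsilon_l)t\), so \(|P_{W'}x|^2\leq(2\alpha'^2+2)\epsilon_lt\). On \(U:=W+W'\), the function \(|P_Wx|+|P_{W'}x|\) is a norm. Since \(|x|^2\geq(1-2\epsilon_l)t\), we conclude that
\begin{align}
\dist(x,U)^2=|x|^2-|P_Ux|^2\geq(1-C_1\epsilon_l)\,t,
\end{align}
where \(C_1\) depends only on \(\alpha'\) and \(\mathcal W\). Choose \(\gamma<1/(2C_1)\). As \(\epsilon_l\leq\gamma\), this distance is positive, so \(U\in\mathcal W\). As \(\dim U>l\),
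\begin{align}
h_U(x)\geq(1+\epsilon_l/\gamma)(1-C_1\epsilon_l)\,t>t.
\end{align}
But \(h_U\) is constant on \(\Phi\) and at most \(t\) there, which is a contradiction.

Throughout the round, the current defect is therefore carried by fibers of height at most \(t\). Once \(W\) has been treated, it vanishes on all \(j\)-fibers with \(D_j\subseteq W\) and \(h_W>t'\), and later steps preserve this. At the end of the round it is carried by fibers of height at most \(t'\).

Each step adds mass at most \(\Gamma'(\sqrt{2t})\) times the norm of the current defect on fibers of height above \(t'\). The mass lies within distance \(O(\sqrt t)\) of the origin, where a unit mass has a defect of norm \(O(t^{3/2})\). Call \(\|\nu\|+\|\Delta\nu\|\) the cost of a measure \(\nu\). A round has \(|\mathcal W|\) steps. So for a moderate \(\Gamma_1\), the measure added in a round costs at most \(\Gamma_1(t)\) times the norm, at the start of the round, of the current defect on fibers of height above \(t'\).

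Put \(r_0:=\epsilon_0^{-1/2}\) and \(t_i:=2\rho^2(1+\epsilon_0)^i\). Run the rounds \(t=t_i\) in decreasing order down to \(i=1\), beginning with the least \(i\) for which \(t_i\) bounds the heights in \(e\). If any round is needed, the first has \(t_i\leq4r^2\), which gives the bound on the support. The final defect has height at most \(2\rho^2\), and hence radius \(2\rho\). Let \(a_i\) be the norm of \(e\) on fibers with height in \((t_{i-1},t_i]\), and let \(m_i\) be the total cost of the rounds with index at least \(i\). Then
\begin{align}
m_i\leq m_{i+1}+\Gamma_1(t_i)(a_i+m_{i+1}),\qquad\text{so}\qquad m_1\leq\sum_{i\geq1}a_i\bigl(1+\Gamma_1(t_i)\bigr)^i.
\end{align}
A fiber counted in \(a_i\) has \(|\phi|>\rho\) and \(t_i\leq4|\phi|^2\), and \(i=O(\log t_i)\). This proves Eq.~\eqref{eq:cascade}. From now on, \(\|e\|_0:=\sum_\phi\Gamma_0(|\phi|)|e_\phi|\).

\medskip
\noindent\textit{Step 2.} We claim that there is \(C_2\) such that, on every coset \(X\), each defect \(e\) of radius \(2r_0\) equals \(\Delta\eta'\) for a signed measure \(\eta'\) supported in \(B(C_2)\) with \(\|\eta'\|\leq C_2\|e\|\).

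For a single coset and any fixed radius this is clear, since the defects of that radius form a finite-dimensional space. The issue is uniformity in \(X\). As \(E/L\) is compact, it suffices to treat \(X=X_0+v\) for a fixed coset \(X_0\) and all small \(v\neq0\). In this step, implied constants may depend on \(X_0\). We identify the fibers of \(X\) and \(X_0\) by translation.

Let \(e=\Delta\eta\neq0\) have radius \(2r_0\) on \(X\). We have no control over \(\eta\). Let \(\tau\) be the restriction to \(L-v\) of the function \(g\) from Lemma~\ref{lem:smooth}, so that \(\tau*\eta\) lives on \(X_0\). Split \(p_j(x+x')\) into its even and odd parts under \(x'\mapsto\sigma_jx'\). The odd part sums to zero against \(\tau(x')\) on each fiber. The even part is odd in \(x\), so it equals \(A_j(x')p_j(x)\) for a polynomial matrix \(A_j\) with \(A_j(0)=\one\). Hence
\begin{align}
\bigl(\Delta(\tau*\eta)\bigr)_\phi=\sum_{x'}\tau(x')\,A_j(x')\,e_{\phi-x'},
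\end{align}
which depends on \(\eta\) only through \(e\). For \(z\in L\) we have \(\tau(z-v)=\delta_{z,0}+O(|v|e^{-|z|^{1/3}})\). Since \(\Gamma_0\) is moderate,
\begin{align}
\|\Delta(\tau*\eta)-e\|_0=O(|v|)\|e\|.
\end{align}
The same estimate holds after \(\tau*\eta\) is truncated to a large enough finite set. Apply Step~1 on \(X_0\), with \(\rho=2r_0+1\), to the defect of this truncation. We get a defect \(e'\) on \(X_0\) of radius \(4r_0+2\) with \(\|e'-e\|=O(|v|)\|e\|\).

On the fixed coset \(X_0\), the defect \(e'\) is produced by a measure of bounded support and of norm \(O(\|e\|)\). Translating this measure to \(X\) changes its defect by \(O(|v|)\|e\|\). Subtracting the new defect from \(e\) leaves a defect of bounded radius and of norm \(O(|v|)\|e\|\). Apply Step~1 to it with \(\rho=r_0\). Altogether,
\begin{align}
e=\Delta\eta_1+e_1,
\end{align}
where \(\eta_1\) is supported in a fixed ball, \(\|\eta_1\|=O(\|e\|)\), and \(e_1\) is a defect of radius \(2r_0\) with \(\|e_1\|=O(|v|)\|e\|\). For small \(v\) we have \(\|e_1\|\leq\|e\|/2\). Iterating and summing the geometric series proves the claim.

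\medskip
\noindent\textit{Step 3.} Take \(f\) from Lemma~\ref{lem:smooth} with \(f\geq1\) on \(B(C_2)\). Let \(f_R\) be its restriction to \(X\cap B(R)\), where \(R\geq C_2\). Since \(f\) is balanced on \(X\) and decays rapidly, \(\|\Delta f_R\|_0\to0\) as \(R\to\infty\), uniformly in \(X\). Steps 1 and 2 give
\[
-\Delta f_R=\Delta\mu_R+\Delta\eta_R.
\]
Here \(\mu_R\geq0\) is supported in \(B(\alpha_0R)\), \(\eta_R\) is supported in \(B(C_2)\), and both norms tend to zero uniformly. Fix \(R\) so that both are at most \(1/2\). Then \(\beta:=2(f_R+\mu_R+\eta_R)\) is balanced and nonnegative, and \(\beta\geq1\) on \(X\cap B(C_2)\). Its mass and its support are bounded independently of \(X\).

Now let \(e\) be any defect of radius \(r\geq1\). Steps 1 and 2 give \(e=\Delta\mu'+\Delta\eta'\), with \(\mu'\geq0\) supported in \(B(\alpha_0r)\) and \(\eta'\) supported in \(B(C_2)\). Both norms are \(O(\Gamma_0(r))\|e\|\). The measure
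\begin{align}
\mu:=\mu'+\eta'+\|\eta'\|\,\beta
\end{align}
is nonnegative, satisfies \(\Delta\mu=e\), and obeys the required bounds on support and mass. This completes the induction.
\end{proof}

\end{document}
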